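\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title[A parity rule for the convex MaxTSP]{A parity rule for the Maximum Traveling Salesman Problem in one dimension with convex increasing cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $N\geq 3$ distinct points on a line, with an edge cost that is a strictly convex increasing function of the length, such as its $p$-th power with $p>1$. We give a short proof of the known theorem that identifies the Hamiltonian cycle of maximal cost and shows that it is unique. In a suitably normalized listing of an optimal cycle, the entries in places $i<j$ are in increasing order exactly when $\min(i-1,N-j)$ is even, and this determines the cycle. The proof needs no induction on $N$ and treats even and odd $N$ together.
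\end{abstract}

\maketitle

\section{Introduction}

The optimal solution of a random combinatorial problem can be regarded as the ground state of a disordered system, a point of view that has been very productive when the edge weights are independent~\cite{MP}. Euclidean weights are correlated, and exact results are rarer. On a line, however, the optimal configuration may depend only on the order of the points. Once it is known, its average cost is a computation with order statistics.

Caracciolo and Vanoni~\cite{CV} have recently followed this route for the Maximum Traveling Salesman Problem (MaxTSP), with an edge of length $x$ costing $\phi(x)=x^p$. They distinguish three regions:
\begin{enumerate}
\item[i)] $p>1$, a convex increasing cost;
\item[ii)] $0<p<1$, a concave increasing cost;
\item[iii)] $p<0$, a convex decreasing cost.
\end{enumerate}
The last two reduce to earlier results on the minimum problem (MinTSP)~\cite{CDMV}. The main theorem of their paper, \cite[Theorem~5.1]{CV}, gives the unique optimal cycle in the first region. This theorem is our subject.

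The optimal cycle goes back to Supnick~\cite{Supnick}, who found it for all symmetric weights satisfying a four-point condition; see the survey~\cite{BDDVW}. It has since been derived in two main ways. The first is to establish its edges a few at a time. In the literature on dartboard design this is done by the string reversal algorithm of Cohen and Tonkes~\cite{CT} and by the greedy algorithm of Curtis~\cite{Curtis}. The proof in~\cite{CV} is also of this kind: it forces three edges by a case analysis on matchings of four points, passes to an instance with $N-2$ points, and runs one induction for each parity. The second way is to decompose the weights, as Rudolf and Woeginger~\cite{RW} did for Monge matrices. Falconi~\cite[Appendix~D]{Falconi} has recently given such a proof for the maximum. He expands the cost in the numbers of edges joining an initial to a final segment of the points, bounds each of these numbers, and shows that Supnick's cycle attains all the bounds.

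Here we neither build the cycle nor expand its cost. We fix an optimal cycle and ask which of two given entries of its list is the larger. The answer flips whenever both places are moved one step outwards, and it is evident when one of them reaches an end of the list. Hence it is given by a parity, and a permutation is known once all such answers are known.

The ingredients are classical. The convexity inequality of Lemma~\ref{four} is standard, and the reversal of a segment used in Lemma~\ref{flip} is the 2-opt move~\cite{Croes}, on which \cite{Supnick,CT,CV} also rely. The idea of passing a comparison along nested segments comes from a well-known solution of Problem B3 of the 1996 Putnam competition (see~\cite{KPV}; we quote it from memory). That problem amounts to the MinTSP with $p=2$, where the comparison does not flip. What we add is the parity rule~\eqref{parity}, which settles the maximum in one step.

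Section~\ref{problem} fixes the notation and Section~\ref{lemmas} proves the two Lemmas. The theorem is proved in Section~\ref{solution}, and Section~\ref{end} contains some concluding remarks. No result of the papers cited above is used.

\section{The problem}\label{problem}

Let $N\geq 3$, and place the vertices $[N]=\{1,\dots,N\}$ of the complete graph at points $x_1<\dots<x_N$ of $[0,1]$. The edge $\{a,b\}$ has weight
\begin{equation}
w_{ab}=\phi(|x_a-x_b|),
\end{equation}
where $\phi:[0,1]\to\mathbb{R}$ is strictly convex and strictly increasing, as is $\phi(x)=x^p$ for $p>1$. We only need that $f(t)=\phi(|t|)$ is strictly convex on $[-1,1]$. This holds because, for $s\neq t$ and $0<\lambda<1$,
\[
f(\lambda s+(1-\lambda)t)\leq\phi(\lambda|s|+(1-\lambda)|t|)\leq\lambda f(s)+(1-\lambda)f(t),
\]
where the first inequality is strict if $s=-t$, and the second is strict otherwise.

A Hamiltonian cycle is described by a permutation $h$ of $[N]$, where $h(i)$ is the vertex in the $i$-th \emph{place} of the list of visits. With the convention $h(N+1)=h(1)$, its cost is
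\begin{equation}
E(h)=\sum_{i=1}^N w_{h(i)\,h(i+1)} .
\end{equation}
We call $h$ \emph{optimal} if it maximizes $E$; such an $h$ exists by finiteness. Rotating or reversing the list does not change the cycle, so every cycle has a listing with
\begin{equation}\label{normal}
h(1)=1,\qquad h(2)<h(N).
\end{equation}

\section{The main Lemmas}\label{lemmas}

\begin{lem}\label{four}
If $a,b,c,d\in[N]$ and $(d-a)(c-b)>0$, then
\begin{equation}\label{monge}
w_{ab}+w_{cd}<w_{ac}+w_{bd}.
\end{equation}
\end{lem}

\begin{proof}
Put $s=x_a-x_c$ and $t=x_d-x_b$. The numbers $x_a-x_b$ and $x_d-x_c$ lie strictly between $s$ and $t$, and their sum is $s+t$. They therefore equal $\lambda s+(1-\lambda)t$ and $(1-\lambda)s+\lambda t$ for some $0<\lambda<1$. By strict convexity, $f(x_a-x_b)+f(x_d-x_c)<f(s)+f(t)$.
\end{proof}

\begin{lem}\label{flip}
Let $h$ be optimal, and let $2\leq i<j\leq N$ with $(i,j)\neq(2,N)$. Then
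\begin{equation}\label{alternate}
h(i)<h(j)\quad\Longleftrightarrow\quad h(i-1)>h(j+1).
\end{equation}
\end{lem}

\begin{proof}
The vertices $a=h(i-1)$, $b=h(i)$, $c=h(j)$, $d=h(j+1)$ are distinct, so if \eqref{alternate} fails then $(d-a)(c-b)>0$. Reversing the segment $h(i),\dots,h(j)$ replaces the edges $\{a,b\},\{c,d\}$ by $\{a,c\},\{b,d\}$. By Lemma~\ref{four} this increases the cost, a contradiction.
\end{proof}

\section{The explicit solution for $p>1$}\label{solution}

Consider the nested intervals $I_k=\{k+1,\dots,N-k\}$, for $0\leq k\leq (N-1)/2$. Let $\hat h$ be the permutation that \emph{fixes the ends of $I_k$ when $k$ is even and exchanges them when $k$ is odd}. It maps each $I_k$ onto itself. Explicitly,
\begin{equation}\label{hhat}
\hat h(i)=\begin{cases}
i & \text{if } \min(i-1,N-i) \text{ is even},\\
N+1-i & \text{otherwise}.
\end{cases}
\end{equation}
This is the permutation of \cite[Theorem~5.1]{CV}. Indeed, when $N$ is odd the first line applies to the odd $i$, and when $N$ is even it applies to the odd $i\leq N/2$ and the even $i>N/2$. For $N=3,4,7,8$ the lists are
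\[
(1,2,3),\quad (1,3,2,4),\quad (1,6,3,4,5,2,7),\quad (1,7,3,5,4,6,2,8).
\]
Since $\hat h(N+1-i)=N+1-\hat h(i)$, the mirror symmetry $a\mapsto N+1-a$ of the vertices only reverses the direction of travel.

\begin{thm}\label{main}
Let $N\geq3$ and $x_1<\dots<x_N$, and let $\phi$ be strictly convex and strictly increasing, for instance $\phi(x)=x^p$ with $p>1$. Then $\hat h$ has maximal cost. Up to starting point and direction, it is the only Hamiltonian cycle that does.
\end{thm}

\begin{proof}
Let $h$ be any optimal cycle, listed as in~\eqref{normal}. For $2<i<N$ we have $h(i-1)>1=h(N+1)$, so $h(i)<h(N)$ by Lemma~\ref{flip}. Together with~\eqref{normal}, this gives $h(N)=N$.

Take any places $1\leq i<j\leq N$, put $k=\min(i-1,N-j)$, and move outwards:
\[
(i,j),\quad (i-1,j+1),\quad \dots,\quad (i-k,j+k).
\]
By Lemma~\ref{flip}, the order of the two entries of $h$ flips at each of the $k$ steps. At the last pair it is increasing, because that pair begins with $h(1)=1$ or ends with $h(N)=N$. Hence
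\begin{equation}\label{parity}
h(i)<h(j)\quad\Longleftrightarrow\quad \min(i-1,N-j)\ \text{is even}.
\end{equation}

The permutation $\hat h$ obeys the same rule: both $i$ and $j$ lie in $I_k$, at least one of them is an end of $I_k$, and $\hat h$ permutes $I_k$, fixing its ends for even $k$ and exchanging them for odd $k$. Two permutations of $[N]$ that order every pair of places alike are equal, so $h=\hat h$.
\end{proof}

For example, let $N=8$. Starting from $h(2)<h(8)=8$, two flips give $h(3)>h(7)$ and $h(4)<h(6)$. In the list $(1,7,3,5,4,6,2,8)$ these comparisons read $7<8$, $3>2$ and $5<6$.

It is instructive to compare with the MinTSP. For a cycle of minimal cost, the proof of Lemma~\ref{flip} shows that an outward step \emph{preserves} the order. List such a cycle with $h(1)=1$ and $h(N)<h(2)$. Moving inwards from the pairs $(1,N)$ and $(2,N)$ gives
\[
h(1)<h(N)<h(2)<h(N-1)<h(3)<\cdots,
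\]
so that $h=(1,3,5,\dots,6,4,2)$. This is the Putnam argument mentioned in the Introduction.

\section{Conclusions}\label{end}

For a strictly convex increasing cost, the form and the uniqueness of the optimal cycle both follow from the rule~\eqref{parity}. This is all the combinatorial input needed for the average costs in the region $p>1$ studied in~\cite[Section~6]{CV}.

The same proof gives two further statements. First, optimality was used only to exclude an improving reversal of a segment. Under the hypotheses of Theorem~\ref{main}, therefore, $\hat h$ is the only local maximum for 2-opt moves: from any initial cycle, improving reversals made in any order, for as long as one exists, end at $\hat h$.

Second, the geometry entered only through~\eqref{monge}, and only for four distinct vertices. The theorem thus holds for all symmetric weights with this property. If the weights satisfy \eqref{monge} with $\leq$ in place of $<$, which is Supnick's four-point condition, then the weights $w_{ab}+\varepsilon(a-b)^2$ satisfy it strictly for every $\varepsilon>0$. Letting $\varepsilon\to0$ shows that $\hat h$ is still optimal, although it need no longer be unique. This recovers Supnick's theorem on the maximum, and covers every convex nondecreasing $\phi$, including the degenerate case $p=1$.

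\begin{thebibliography}{99}

\bibitem{MP}
M.~M\'ezard and G.~Parisi,
A replica analysis of the travelling salesman problem,
\emph{J. Physique} \textbf{47} (1986), 1285--1296.

\bibitem{CV}
S.~Caracciolo and C.~Vanoni,
Exact cost of the Euclidean Maximum Traveling Salesman Problem in one dimension,
arXiv:2610.26536 (2026).

\bibitem{CDMV}
S.~Caracciolo, A.~Di~Gioacchino, E.~M. Malatesta and C.~Vanoni,
Average optimal cost for the Euclidean TSP in one dimension,
\emph{J. Phys. A} \textbf{52} (2019), 264003.

\bibitem{Supnick}
F.~Supnick,
Extreme Hamiltonian lines,
\emph{Ann. of Math. (2)} \textbf{66} (1957), 179--201.

\bibitem{BDDVW}
R.~E. Burkard, V.~G. Deineko, R.~van Dal, J.~A.~A. van der Veen and G.~J. Woeginger,
Well-solvable special cases of the traveling salesman problem: a survey,
\emph{SIAM Rev.} \textbf{40} (1998), 496--546.

\bibitem{CT}
G.~L. Cohen and E.~Tonkes,
Dartboard arrangements,
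\emph{Electron. J. Combin.} \textbf{8}(2) (2001), R4.

\bibitem{Curtis}
S.~A. Curtis,
Darts and hoopla board design,
\emph{Inform. Process. Lett.} \textbf{92} (2004), 53--56.

\bibitem{RW}
R.~Rudolf and G.~J. Woeginger,
The cone of Monge matrices: extremal rays and applications,
\emph{Z. Oper. Res.} \textbf{42} (1995), 161--168.

\bibitem{Falconi}
M.~Falconi,
Exact global bounds for minimum central circles with prescribed integer radii,
arXiv:2607.28654, version of December 2026.

\bibitem{Croes}
G.~A. Croes,
A method for solving traveling-salesman problems,
\emph{Oper. Res.} \textbf{6} (1958), 791--812.

\bibitem{KPV}
K.~S. Kedlaya, B.~Poonen and R.~Vakil,
\emph{The William Lowell Putnam Mathematical Competition 1985--2000: Problems, Solutions, and Commentary},
Mathematical Association of America, 2002.

\end{thebibliography}

\end{document}
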